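# The $H^1$-penalized shape optimization problem for layered plasmonic crystals: exact infimum, nonexistence, and a sharp logarithmic rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezbaruah, Maier and Wollner proposed to design the effective permittivity of a plasmonic crystal by deforming a conducting sheet, with penalties on the Dirichlet energy of the deformation and on its Jacobian. We analyze this problem in three dimensions, for constant scalar material parameters, a lossy sheet, and a penalty weight bounded above and below.

For a flat reference sheet we compute the infimum for every target tensor. It is half the squared distance from the target to an explicit convex set, whatever the regularization parameters. Every interior point of this set is realized exactly by smooth deformations of arbitrarily small penalty. No minimizer exists unless the undeformed sheet is one, which happens only for a set of targets of real codimension at least two. If the deformation gradient is bounded by $L$, the optimal cost for an interior target is of exact order $1/\log L$. The exponent $2$ is the largest for which a gradient penalty leaves the infimum unchanged for all targets.

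For spheres, tubes and other smooth reference sheets without boundary that are connected within the cell, we prove nonexistence for a cone of targets with nonempty interior among symmetric tensors.

## 1. Introduction

A periodic array of conducting sheets, such as graphene in a dielectric host, acts on long waves as a homogeneous medium. Its effective permittivity is determined by a cell problem [2, 3] and depends strongly on the shape of the sheets [4, 5]. Bezbaruah, Maier and Wollner [1] turned this dependence into a design method. They deform a reference cell and minimize the misfit to a target tensor, plus a Tikhonov term and a barrier for the Jacobian.

Two questions remain open in that work. The authors remark that not every target seems reachable, but they do not determine the smallest possible misfit. They also describe the optimization problem as well posed, on the basis of their analysis of the cell problem, but they do not prove that a minimizer exists. We answer both questions for the three-dimensional layered crystal, whose reference sheet is a plane. Our objectives are to

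- show that any passive response (Definition 2.1) can be added to that of the reference sheet, to any accuracy, by deformations of arbitrarily small penalty;
- prove a matching obstruction for the layered crystal, and so obtain the exact infimum and all targets for which it is attained;
- prove lower bounds showing that the exponent of the Tikhonov term is critical and that our construction converges at the best possible rate.

### 1.1. Cell problem and cost functional

Let $Y=(0,1)^3$ and $\mathbb T=\mathbb R^3/\mathbb Z^3$. We take the host permittivity to be $1$ and the surface conductivity $\sigma$ to be a constant scalar, as in the computations of [1]. At frequency $\omega$, put $s=-\sigma/(\mathrm i\omega)$. A lossy sheet has $\operatorname{Im}s>0$.

A deformation field $q$ vanishing on $\partial Y$ carries a reference sheet $\hat\Sigma$ to $\Sigma=(\mathrm{id}+q)(\hat\Sigma)$. For $\xi\in\mathbb R^3$, the cell problem asks for $u_\xi=\xi\cdot y+\chi_\xi$, with $\chi_\xi$ periodic, such that
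$$
\int_{\mathbb T}\nabla u_\xi\cdot\nabla\bar\varphi+s\int_\Sigma\nabla_{\mathbf t}u_\xi\cdot\nabla_{\mathbf t}\bar\varphi=0\qquad\text{for all periodic }\varphi. \tag{1.1}
$$
Here $\nabla_{\mathbf t}$ is the tangential gradient. The effective permittivity is the complex symmetric matrix $F_q(s)$ with
$$
\xi\cdot F_q(s)\xi=\int_{\mathbb T}|\nabla u_\xi|^2+s\int_\Sigma|\nabla_{\mathbf t}u_\xi|^2 . \tag{1.2}
$$

Given a target $T\in\mathbb C^{3\times3}$ and $\alpha,\beta>0$, the cost functional of [1] is
$$
\mathcal E(q)=\tfrac12|F_q(s)-T|^2+\mathcal R(q),\qquad
\mathcal R(q)=\frac\alpha2\int_Y w|\nabla q|^2+\beta\int_YP(J_q). \tag{1.3}
$$
Matrix norms are Frobenius norms, and $J_q=\det(I+\nabla q)$. The barrier is $P(J)=(J-1)^2/(4J)$ for $0<J<1$ and $P(J)=(J-1)^2/2$ for $J\ge1$. We assume throughout that the weight $w$ lies between two positive constants.

Our results on (1.3) use only that $s\notin\mathbb R$. Another constant host permittivity $\varepsilon$ replaces $F_q(s)$ by $\varepsilon F_q(s/\varepsilon)$, so it is covered whenever $s/\varepsilon\notin\mathbb R$.

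### 1.2. Results and approach

Let $\hat\Sigma=\{y_3=\frac12\}$. With $A$ and $B$ ranging over real symmetric $3\times3$ matrices, set
$$
\mathcal K=\text{closure of }\{I+A+sB:\ A>0,\ B>0,\ \det B>B_{33}\}. \tag{1.4}
$$
Theorem 4.2 states that, for all $T$, $\alpha$ and $\beta$,
$$
\inf\mathcal E=\tfrac12\operatorname{dist}(T,\mathcal K)^2,
$$
and that no $q\ne0$ is a minimizer. Theorem 4.5 states that, for $T$ in the interior of $\mathcal K$ and $L\ge2$,
$$
\frac c{\log L}\le\inf\{\mathcal E(q):\|\nabla q\|_{L^\infty}\le L\}\le\frac C{\log L}.
$$
Interiors are always taken in the space of complex symmetric matrices.

The construction builds resonant circuits out of the sheet. A volume-preserving map draws two thin tentacles to a face of the cell and flattens their tips into a capacitor. Its Dirichlet energy is small because curves have zero capacity in three dimensions. Fine wrinkles then change the conformal structure of the sheet, so that the tentacles conduct well and small annuli at their bases act as prescribed inductors. The obstruction comes from conformal invariance: no deformation can weaken the conduction of the sheet in both in-plane directions at once.

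The computations in [1] are two-dimensional and use a weight that grows near the sheet under mesh refinement. Our theorems do not apply to them. Proposition 4.7(b) gives a reason for using such a weight.

### 1.3. Past works

The cell problem was derived in [2, 3]. Li, Lipton and Maier [5] expanded the response of a fixed geometry into Lorentz resonances. The representation in Lemma 2.2 is a version of this expansion and of the Bergman–Milton theory [6]. Miller et al. [7] obtained shape-independent bounds on scattering by conducting sheets. These works do not consider the cost of deforming one geometry into another.

Nonexistence in coefficient control goes back to Murat [8]. Haubner, Siebenborn and Ulbrich [9] formulate the method of mappings so that the feasible transformations are $C^1$ diffeomorphisms. We know of no earlier evaluation of the infimum of (1.3).

Several ingredients of our proofs have precedents.

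- Changing the conformal structure of a surface by normal corrugation is due to Garsia and to Garsia and Rodemich [10, 11]. Lemma 3.1 is an approximate form of their idea, with control of the ambient map.
- Bouchala, Hencl and Molchanova [12, Lemma 3.2] contract thin tentacles in $\mathbb R^n$ with small $W^{1,n-1}$ energy. Their maps change one coordinate and compress volume, which does not suffice here. Compressing a unit-length column of cross section $a$ to length $\gamma$ gives capacitance $a/\gamma$, and the barrier $P$ charges about $a/(4\gamma)$. Lemma 3.2 produces a prescribed capacitance with Jacobian one.
- Thin conductors are a classical means of changing effective laws. See the wire media of Pendry et al. [13] and the closure theorem of Camar-Eddine and Seppecher [14].
- The determinant inequality in Lemma 4.1 is a form of two-dimensional duality [6, Chapter 3]. For diffusion on periodic graph surfaces, see [15].
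- Lemma 4.4 combines Gehring's oscillation argument on spheres [16] with a logarithmic inequality of Brezis–Gallouët type [17].

### 1.4. Paper organization

Section 2 fixes the setting and recalls the analytic structure of the response. Section 3 constructs deformations with vanishing penalty. Section 4 solves the layered problem and proves the lower bounds, and Section 5 concludes. The longer proofs from Section 3 are in Appendices A and B.

## 2. Problem description

### 2.1. Sheets, deformations and metrics

A *reference sheet* is a smooth, compact, orientable embedded surface $\hat\Sigma\subset\mathbb T$ without boundary, such that $\hat\Sigma\cap Y$ is nonempty and connected and $\hat\Sigma\setminus Y$ has zero area. Examples are the plane $\{y_3=\frac12\}$, a sphere in $Y$, and the periodic tube of [1].

As in [1], a field $q\in W_0^{1,\infty}(Y)^3$ is *admissible* if $\Phi=\mathrm{id}+q$ is a bijection of $\overline Y$ and $\operatorname{ess\,inf}J_q>0$. We then call $\Phi$ admissible too. Such a map is quasiconformal and $(\nabla\Phi)^{-1}$ is bounded, so it is bi-Lipschitz. We call $q$ *smooth* if it belongs to $C_c^\infty(Y)^3$. All infima of $\mathcal E$ are over admissible fields.

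A *sheet* is a set $S=\Phi(\hat\Sigma)$ with $\Phi$ admissible. Traces and the space $H^1(S)$ are defined by pulling back to $\hat\Sigma$. A *metric* on $S$ is a measurable Riemannian metric $m$ that lies between two positive multiples of the induced one. We write
$$
\mathcal D_m(u)=\int_S|du|_m^2\,dA_m,\qquad
\mathcal H_\xi(S)=\{\xi\cdot y+\chi:\ \chi\in H^1(\mathbb T),\ \chi|_S\in H^1(S)\}.
$$
The energy $\mathcal D_m$ depends only on the conformal class of $m$.

Define $F_{S,m}$ by (1.1) and (1.2), with the surface terms computed in the metric $m$. We omit $m$ when it is the induced metric. Thus $F_q=F_{\Phi(\hat\Sigma)}$, and $F_0$ is the response of the reference sheet.

Let $\Omega=\mathbb C\setminus(-\infty,0]$. For $s\in\Omega$, the form in (1.1) multiplied by $s^{-1/2}$ is coercive on $\mathcal H_0(S)$ modulo constants. Hence $u_\xi$ is unique up to a constant and depends holomorphically on $s$. By (1.1), the factor $\bar u_\xi$ in (1.2) may be replaced by $u_\xi$, so $F_{S,m}$ is holomorphic on $\Omega$. For $s>0$,
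$$
\xi\cdot F_{S,m}(s)\xi=\min_{u\in\mathcal H_\xi(S)}\Big(\int_{\mathbb T}|\nabla u|^2+s\,\mathcal D_m(u)\Big), \tag{2.1}
$$
and the minimizer can be taken real.

### 2.2. Background: Analytic structure and continuity

**Definition 2.1.** The class $\mathcal B$ of *passive responses* consists of the functions
$$
G(s)=\int_{[0,1]}k_\lambda(s)\,d\mu(\lambda),\qquad k_\lambda(s)=\frac s{1-\lambda+\lambda s},\qquad s\in\Omega,
$$
where $\mu$ is a finite measure with values in the real symmetric positive semidefinite $3\times3$ matrices. For fixed $s\notin\mathbb R$, we also define the cone
$$
\mathcal C=\{A+sB:\ A,B\text{ real symmetric},\ A\ge0,\ B\ge0\}.
$$

**Lemma 2.2.**

(a) $F_{S,m}-I\in\mathcal B$ for every sheet $S$ and metric $m$.

(b) For $G\in\mathcal B$ and $\xi\in\mathbb R^3$,
$$
c\,\xi\cdot G(1)\xi\le|\xi\cdot G(s)\xi|\le C\,\xi\cdot G(1)\xi,
$$
where $c,C>0$ depend only on $s$ and are locally uniform in $\Omega$. For $s\notin\mathbb R$ we have $\{G(s):G\in\mathcal B\}=\mathcal C$.

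(c) Given a compact set $\Omega_1\subset\Omega$ and $M,\epsilon>0$, there are a finite set $\Omega_0\subset(0,\infty)$ and $\delta>0$ with the following property. If $G_1,G_2\in\mathcal B$, $|G_1(1)|\le M$, and $|G_1-G_2|\le\delta$ on $\Omega_0$, then $|G_1-G_2|\le\epsilon$ on $\Omega_1$.

*Proof.* We use the representation of complete Bernstein functions [18, Chapter 6]. A holomorphic function on $\Omega$ that is nonnegative on $(0,\infty)$ and has nonnegative imaginary part on the upper half plane equals $\int k_\lambda\,d\mu$ for a unique finite positive measure $\mu$ on $[0,1]$. The function
$$
\xi\cdot(F_{S,m}(s)-I)\xi=\int_{\mathbb T}|\nabla\chi_\xi|^2+s\,\mathcal D_m(u_\xi)
$$
has these properties. By uniqueness its measure is a quadratic form in $\xi$, which proves (a).

Next,
$$
k_\lambda(s)=\frac{\lambda|s|^2+(1-\lambda)s}{|1-\lambda+\lambda s|^2}
$$
is a nonzero combination of $1$ and $s$ with nonnegative coefficients. As $\lambda$ varies, it therefore stays in a compact subset of the half plane $\{z:\operatorname{Re}(s^{-1/2}z)>0\}$. Together with $k_\lambda(1)=1$, $k_0(s)=s$ and $k_1(s)=1$, this gives (b).

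Suppose (c) fails. Then there are counterexamples with $\delta=1/n$ and $\Omega_0=\{1\}\cup\{1+1/j:j\le n\}$. By (b) and Montel's theorem, a subsequence of the differences $G_1-G_2$ converges locally uniformly. The limit vanishes at every point $1+1/j$, hence identically, which is a contradiction. ∎

**Lemma 2.3.** Let $\Psi_n$ be uniformly bi-Lipschitz admissible maps with $\nabla\Psi_n\to I$ in measure. Let $m_n$ be metrics on $\Psi_n(S)$ whose pullbacks to $S$ are uniformly bounded above and below and converge in measure to $m$. Then $F_{\Psi_n(S),m_n}\to F_{S,m}$ locally uniformly on $\Omega$.

*Proof.* Fix $s>0$. Pullback by $\Psi_n$ turns the cell problems into uniformly elliptic problems on the fixed space $\mathcal H_\xi(S)$. Their coefficients are bounded and converge in measure.

Subtract the limit equation and test with the difference of the solutions. The energy norm of that difference is bounded by the $L^2$ norms of the coefficient differences applied to the bulk and surface gradients of the limit solution. These tend to zero by dominated convergence. Hence the energies converge, and Lemma 2.2(c) extends the convergence to $\Omega$. ∎

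## 3. Deformations with vanishing penalty

### 3.1. Wrinkles and capacitors

Let $g$ be the induced metric of a sheet. Dividing any other metric by its smaller eigenvalue relative to $g$ shows that it is conformal to $g+\vartheta\otimes\vartheta$, for a bounded measurable one-form $\vartheta$. The first lemma approximates such metrics by wrinkles. It allows finitely many adjustable amplitudes.

**Lemma 3.1 (Wrinkles).** Let $S$ be the image of $\hat\Sigma$ under a smooth admissible map, and let $\vartheta$ be a bounded measurable one-form on $S$. Let $U_1,\dots,U_r$ be disjoint open subsets covering $S$ up to a null set, and let $Q\subset\mathbb R^r$ be compact. For $a\in Q$, set $m_a=g+a_j^2\,\vartheta\otimes\vartheta$ on $U_j$.

There are smooth admissible maps $\Psi_{n,a}$, continuous in $a$ with respect to the $C^1$ norm, such that the following hold uniformly in $a$ as $n\to\infty$.

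(a) $\Psi_{n,a}$ is the identity outside a set whose volume tends to zero, and $\|\det\nabla\Psi_{n,a}-1\|_{L^\infty}\to0$.

(b) $\|\nabla\Psi_{n,a}\|_{L^\infty}\le C(1+\|\vartheta\|_{L^\infty})$, where $C$ depends only on $Q$.

(c) $F_{\Psi_{n,a}(S)}-F_{S,m_a}\to0$ locally uniformly on $\Omega$.

The second lemma is stated in model coordinates $(x',z)\in\mathbb R^2\times\mathbb R$, with $v=\pi|x'|^2$. The planes $z=\pm1$ represent two pieces of the sheet. The plane $z=0$ represents a face of the cell, which must stay fixed.

**Lemma 3.2 (Capacitor).** Fix $c>0$. For small $t>0$ put $\Lambda=\frac15\log(1/t)$. There are $\gamma\in[t,2t]$ and a smooth volume-preserving diffeomorphism $\Phi_t$ of $\mathbb R^3$ with the following properties, where $V_j=2c\gamma e^{j\Lambda}$ for $j=0,1,2$.

(a) $\Phi_t$ is the identity near $\{z=0\}$ and outside $\mathcal O=\{v<V_2,\ |z|<5\}$. Moreover,
$$
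\int_{\mathcal O}|\nabla\Phi_t|^2\le C/\Lambda,\qquad|\nabla\Phi_t|\le Ct^{-2}.
$$

(b) $\Phi_t$ maps the planes $\{z=\pm1\}$ onto graphs $\{z=\pm f(v)\}$. Here $f=\gamma$ on $[0,V_0]$, $\gamma\le f\le1$ on $[0,V_1]$, and $1\le f\le1+o(1)$ on $[V_1,\infty)$. It maps the *plates* $\{v<tV_0,\ z=\pm1\}$ by similarities onto the flat faces of the *gap* $\mathcal G=\{v<V_0,\ |z|<\gamma\}$.

(c) Let $W$ be the function $z/(2\min\{f(v),1\})$ truncated at $\pm\frac12$. Then
$$
\int_{\mathcal G}|\nabla W|^2=c,\qquad\int_{\mathcal O\setminus\mathcal G}|\nabla W|^2\to0\quad\text{as }t\to0.
$$

Both lemmas are proved in Appendix A.

### 3.2. Adding a prescribed response

Fix $n_1,\dots,n_K\in\mathbb Z^3\setminus\{0\}$ and $c_1,\dots,c_K>0$. For $\ell\in(0,\infty)^K$ let
$$
G_\ell(s)=\sum_{k=1}^K\frac{n_k\otimes n_k}{1/c_k+\ell_k/s}. \tag{3.1}
$$
The $k$th term is the response of a capacitor and an inductor in series, in a loop with winding vector $n_k$.

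**Proposition 3.3.** Let $m$ be a metric on a reference sheet $\hat\Sigma$. Let $Q\subset(0,\infty)^K$ and $\Omega_1\subset\Omega$ be compact, and let $\epsilon>0$. There is $C$ such that, for all sufficiently large $L$, there are smooth admissible fields $q_\ell$, continuous in $\ell\in Q$ with respect to the $C^1$ norm, for which
$$
|F_{q_\ell}-F_{\hat\Sigma,m}-G_\ell|\le\epsilon\quad\text{on }\Omega_1 .
$$
Each $q=q_\ell$ satisfies
$$
\|\nabla q\|_{L^\infty}\le L,\qquad\|\nabla q\|_{L^2}^2+\|J_q-1\|_{L^\infty}\le\frac C{\log L}. \tag{3.2}
$$

The proof is in Appendix B. For large $L$, (3.2) implies $\mathcal R(q)\le C'/\log L$.

**Theorem 3.4.** Let $m$ be a metric on a reference sheet $\hat\Sigma$.

(a) For every $G\in\mathcal B$ there are smooth admissible fields $q_n$ such that
$$
\|\nabla q_n\|_{L^2}+\|J_{q_n}-1\|_{L^\infty}\to0,\qquad F_{q_n}\to F_{\hat\Sigma,m}+G\quad\text{locally uniformly on }\Omega .
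$$

(b) Let $s\notin\mathbb R$ and $T=F_{\hat\Sigma,m}(s)+A+sB$, with $A,B$ real symmetric and positive definite. There is $C$ such that, for all sufficiently large $L$, some smooth admissible $q$ satisfies (3.2) and $F_q(s)=T$.

*Proof.* The functions (3.1) correspond to the measures $\sum_k\theta_k\,n_k\otimes n_k\,\delta_{\lambda_k}$ with $\theta_k>0$ and $0<\lambda_k<1$, through $c_k=\theta_k/\lambda_k$ and $\ell_k=(1-\lambda_k)/\theta_k$. Every positive semidefinite measure on $[0,1]$ is the weak limit of a sequence of these. So the functions (3.1) are dense in $\mathcal B$, and (a) follows from Proposition 3.3.

For (b), consider the six vectors $e_i$ and $e_i+e_j$ with $i<j$. Their tensor squares form a basis of the real symmetric matrices. Use each vector twice, with $c_k=1$ and with two distinct but close values of $\ell_k$. The derivative
$$
\partial_{\ell_k}(1+\ell_k/s)^{-1}=-s/(s+\ell_k)^2
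$$
has strictly monotone argument, so its two values are linearly independent over $\mathbb R$. Hence $\ell\mapsto G_\ell(s)$ is a local diffeomorphism, at some $\ell^0\in(0,\infty)^{12}$, into the complex symmetric matrices.

Replacing $(c_k,\ell_k)$ by $(\theta c_k,\ell_k/\theta)$ multiplies $G_\ell$ by $\theta$. Taking $\theta$ small, we may assume that
$$
T-F_{\hat\Sigma,m}(s)-G_{\ell^0}(s)\in\mathcal C. \tag{3.3}
$$
Choose $\epsilon>0$ and a compact neighborhood $Q$ of $\ell^0$ that $\ell\mapsto X=G_\ell(s)-G_{\ell^0}(s)$ maps homeomorphically onto the ball $\{|X|\le2\epsilon\}$. Add further loops, with fixed parameters, whose total response at $s$ is within $\epsilon$ of the matrix in (3.3). Proposition 3.3, applied to all the loops, gives
$$
|F_{q_\ell}(s)-T-X|\le2\epsilon\qquad\text{for }\ell\in Q.
$$
By Lemma 2.3, $X\mapsto X-(F_{q_\ell}(s)-T)$ is then a continuous map of the ball into itself. By Brouwer's theorem it has a fixed point, at which $F_{q_\ell}(s)=T$. ∎

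**Corollary 3.5.** Let $\hat\Sigma$ be any reference sheet and $s\notin\mathbb R$. If $T\in F_0(s)+\mathcal C$ and $T\ne F_0(s)$, then $\inf\mathcal E=0$ and there is no minimizer.

*Proof.* The infimum vanishes by Theorem 3.4(a) and Lemma 2.2(b). If $\mathcal E(q)=0$, then $q=0$ and hence $T=F_0(s)$. ∎

## 4. The shape optimization problem for the layered crystal

In Sections 4.1 and 4.2 we take $\hat\Sigma=\{y_3=\frac12\}$.

### 4.1. The exact infimum

Let $\mathcal W$ be the set of $3\times3$ block matrices $B_0\oplus0$, where $B_0$ is a real symmetric positive definite $2\times2$ matrix with $\det B_0=1$. For the constant metric $m=B_0^{-1}$, linear functions solve the cell problem. Therefore
$$
F_{\hat\Sigma,m}(s)=I+s(B_0\oplus0). \tag{4.1}
$$
In particular $F_0(s)=\operatorname{diag}(1+s,1+s,1)$.

**Lemma 4.1.** For every admissible $q$ there are $B\in\mathcal W$ and $G\in\mathcal B$ such that $F_q(s)=I+sB+G(s)$ on $\Omega$.

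*Proof.* Let $m$ be the pullback to the two-torus $\hat\Sigma$ of the induced metric of the deformed sheet. Define a symmetric $2\times2$ matrix $B_1$ by
$$
\xi'\cdot B_1\xi'=\min_{\chi\in H^1(\hat\Sigma)}\mathcal D_m(\xi'\cdot y'+\chi),\qquad\xi'\in\mathbb R^2,\quad y'=(y_1,y_2).
$$
Let $f_1,f_2$ be the real minimizers for an orthonormal pair of eigenvectors of $B_1$. Their periodic parts do not contribute to $\int df_1\wedge df_2$. Hence
$$
1=\Big|\int_{\hat\Sigma}df_1\wedge df_2\Big|^2\le\mathcal D_m(f_1)\,\mathcal D_m(f_2)=\det B_1 .
$$
Put $B=(B_1/\sqrt{\det B_1})\oplus0\in\mathcal W$. By (2.1), $F_q(s)\ge s(B_1\oplus0)\ge sB$ for $s>0$.

Let $\mu$ be the measure representing $F_q-I$. Dominated convergence gives $\mu(\{0\})=\lim_{s\to+\infty}F_q(s)/s\ge B$. The measure $\mu-B\delta_0$ is thus positive semidefinite, and it defines $G$. ∎

Fix $s\notin\mathbb R$. The map $(A,B)\mapsto A+sB$ identifies pairs of real symmetric matrices with complex symmetric matrices. We claim that the set (1.4) is
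$$
\mathcal K=I+s\mathcal W+\mathcal C. \tag{4.2}
$$
The right side is closed, because bounded sequences in $\mathcal W$ have limit points in $\mathcal W$. A positive definite $B$ dominates an element of $\mathcal W$ exactly when the Schur complement of $B_{33}$ has determinant at least one. That determinant is $\det B/B_{33}$, and (4.2) follows by taking closures.

The right side of (4.2) is unchanged if we allow $\det B_0\ge1$, so $\mathcal K$ is convex. We write $T^*$ for the point of $\mathcal K$ nearest to $T$.

**Theorem 4.2.** Let $\hat\Sigma=\{y_3=\frac12\}$ and $s\notin\mathbb R$.

(a) $F_q(s)\in\mathcal K$ for every admissible $q$. Every interior point of $\mathcal K$ equals $F_q(s)$ for smooth admissible fields $q$ with $\mathcal R(q)$ arbitrarily small.

(b) For every $T\in\mathbb C^{3\times3}$ and all $\alpha,\beta>0$,
$$
\inf\mathcal E=\tfrac12\operatorname{dist}(T,\mathcal K)^2 .
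$$

(c) A minimizer exists if and only if $T^*=F_0(s)$, and it is then $q=0$. In particular, there is no minimizer unless
$$
\operatorname{Re}\big(\bar s\,(T_{11}-T_{22})\big)=\operatorname{Re}\big(\bar s\,(T_{12}+T_{21})\big)=0. \tag{4.3}
$$

*Proof.* The inclusion in (a) follows from Lemmas 4.1 and 2.2(b). If $T$ is an interior point, then $T-\epsilon(1+s)I\in\mathcal K$ for some $\epsilon>0$. By (4.1) and (4.2), $T$ has the form required in Theorem 3.4(b). This proves (a).

Since $\mathcal K$ is the closure of its interior, (a) implies (b).

By (a) and (b), a minimizer must have $\mathcal R(q)=0$ and $F_q(s)=T^*$. This gives the first claim in (c). Finally, $\mathcal K$ contains the smooth surface $I+s\mathcal W$, which passes through $F_0(s)$. Its tangent plane there consists of the matrices $s(N\oplus0)$ with $N$ real, symmetric and trace-free. If $T^*=F_0(s)$, then $T-F_0(s)$ is orthogonal to this plane, which is (4.3). ∎

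**Remark 4.3.** Part (a) makes precise, for the layered crystal, the observation in [1] that some targets appear unreachable. For instance, the in-plane $2\times2$ block of $\operatorname{Im}F_q(s)$ always has determinant at least $(\operatorname{Im}s)^2$, its value for the flat sheet.

The same reasoning applies to broadband design, which the outlook of [1] proposes. By Lemma 4.1, (4.1) and Theorem 3.4(a), every function $F_q$ is a locally uniform limit of responses whose penalties tend to zero. Let $\mathcal M\ge0$ be any misfit that is continuous under locally uniform convergence on $\Omega$. Then
$$
\inf_q\big(\mathcal M(F_q)+\mathcal R(q)\big)=\inf_q\mathcal M(F_q),
$$
and no $q\ne0$ attains the infimum on the left.

### 4.2. Optimality of the rate and of the exponent

**Lemma 4.4.** Let $q$ be admissible with $\|\nabla q\|_{L^\infty}\le L$, where $L\ge2$, and put $\delta=\|q\|_{L^\infty}$. Then, for $s\in\Omega$ and $2<p<3$,
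$$
\min\{1,|F_q(s)_{33}-1|\}\le C_s\delta,\qquad
\delta^3\le C\log L\int_Y|\nabla q|^2,\qquad
\delta^3\le C_p\int_Y|\nabla q|^p .
$$

*Proof.* For the first inequality we may assume $\delta\le\frac14$. The deformed sheet lies in the slab $|y_3-\frac12|\le\delta$. Test (2.1) with a function of $y_3$ that is constant on this slab and has slope $1/(1-2\delta)$ elsewhere. This gives $F_q(1)_{33}-1\le4\delta$, and Lemma 2.2(b) applies.

For the other two we may assume $\delta>0$. Extend $q$ by zero, so that $\Phi=\mathrm{id}+q$ is a homeomorphism of $\mathbb R^3$. Choose $x_0$ and a unit vector $e$ with $e\cdot q(x_0)=\delta$. For $0<r<\delta/4$, define $f_r(\theta)=e\cdot q(x_0+r\theta)$ on the unit sphere. Since $\Phi$ is open, the maximum of $e\cdot\Phi$ over $\overline{B_r(x_0)}$ is attained on the boundary. Hence $\max f_r\ge\delta-r\ge3\delta/4$.

For a Lipschitz function $f$ on the sphere and $0<\epsilon\le\frac12$,
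$$
\max|f|\le\epsilon\operatorname{Lip}(f)+C\sqrt{\log(1/\epsilon)}\,\|f\|_{H^1}.
$$
To see this, compare the value at a point with the mean over the geodesic circle of radius $\epsilon$ about it. Then compare that mean with the means over circles of radius between $1$ and $2$, using the Cauchy–Schwarz inequality.

Take $f=f_r$ and $\epsilon=1/L$. Since $\operatorname{Lip}(f_r)\le L\delta/4$, we obtain
$$
\delta^2\le C\log L\int_{\partial B_r(x_0)}\Big(|\nabla q|^2+\frac{|q|^2}{r^2}\Big).
$$
Integration over $0<r<\delta/4$ and Hardy's inequality give the second claim.

For $2<p<3$, Morrey's inequality on the sphere gives instead
$$
\delta^pr^{2-p}\le C_p\int_{\partial B_r(x_0)}\Big(|\nabla q|^p+\frac{|q|^p}{r^p}\Big).
$$
Integration and Hardy's inequality in $L^p(\mathbb R^3)$ give the third claim. ∎

**Theorem 4.5.** Let $\hat\Sigma=\{y_3=\frac12\}$ and $s\notin\mathbb R$. For $L\ge2$ put $\mathcal E_L=\inf\{\mathcal E(q):\|\nabla q\|_{L^\infty}\le L\}$. The constants $c,C>0$ below do not depend on $L$.

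(a) If $T^*_{33}\ne1$, then $\mathcal E_L\ge\inf\mathcal E+c/\log L$.

(b) If $T$ is an interior point of $\mathcal K$, then $c/\log L\le\mathcal E_L\le C/\log L$.

(c) Replace $|\nabla q|^2$ by $|\nabla q|^p$ in (1.3). For $1\le p\le2$ the infimum is still $\frac12\operatorname{dist}(T,\mathcal K)^2$. For $p>2$ it is strictly larger whenever $T^*_{33}\ne1$.

*Proof.* Since $\mathcal K$ is convex and contains $F_q(s)$,
$$
|F_q(s)-T|^2\ge\operatorname{dist}(T,\mathcal K)^2+|F_q(s)-T^*|^2 .
$$
Suppose $b=\frac12|T^*_{33}-1|>0$. For every admissible $q$, either $|F_q(s)-T^*|\ge b$ or $|F_q(s)_{33}-1|\ge b$. In the first case the misfit exceeds its infimum by at least $b^2/2$. In the second case, Lemma 4.4 gives $\int|\nabla q|^2\ge c/\log L$ and $\int|\nabla q|^p\ge c_p>0$ for $2<p<3$. Hölder's inequality extends the last bound to $p\ge3$. This proves (a) and the second half of (c).

The first half of (c) follows from Theorem 4.2(a) and Hölder's inequality.

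If $T$ is an interior point, then $T^*=T$ and $\operatorname{Im}T_{33}\ne0$, so (a) applies. The upper bound in (b) is Theorem 3.4(b) for large $L$. For the remaining $L$ it follows from $\mathcal E_L\le\mathcal E(0)$. ∎

**Remark 4.6.** An admissible trilinear finite element field on a quasi-uniform mesh of size $h$ has $\|\nabla q\|_{L^\infty}\le C/h$. Under the hypothesis of (a), its cost, evaluated with the exact cell problem, exceeds the infimum by at least $c/\log(1/h)$ for small $h$. Convergence to the infimum under mesh refinement is therefore at best logarithmic.

### 4.3. The role of the assumptions

The next proposition shows that a penalty can change the infimum if the reference sheet encloses a volume, or if the penalty contains a surface term.

**Proposition 4.7.** Let $s\in\Omega$ and let $q$ be admissible.

(a) If $\hat\Sigma=\partial\hat U$ with $\hat U\Subset Y$, then $|F_q(s)-I|\ge c_s\int_{\hat U}J_q$.

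(b) If $\hat\Sigma=\{y_3=\frac12\}$ and $\delta=\|\nabla_{\mathbf t}q\|_{L^2(\hat\Sigma)}$, then $|F_q(s)-F_0(s)|\le C_s(\delta+\delta^2)$.

*Proof.* (a) Let $U=\Phi(\hat U)$, and let $u_i=y_i+\chi_i$ be the real solutions at $s=1$. Stokes' formula gives
$$
\int_Udu_1\wedge du_2\wedge dy_3=\int_{\Sigma}(y_3-\tfrac12)\,du_1\wedge du_2\le\tfrac14\int_\Sigma\big(|\nabla_{\mathbf t}u_1|^2+|\nabla_{\mathbf t}u_2|^2\big).
$$
The formula is justified by pulling back to $\hat U$ and approximating by smooth functions. The integrand on the left is $\det(I+N)\ge\frac12-\frac32|N|^2$, where $N=(\partial_j\chi_i)_{i,j\le2}$. Hence $F_q(1)_{11}+F_q(1)_{22}-2\ge|U|/3$. Now apply Lemma 2.2(b).

(b) Testing (2.1) with linear functions gives
$$
\operatorname{tr}(F_q(1)-I)\le2\operatorname{area}(\Sigma)\le\int_{\hat\Sigma}|\nabla_{\mathbf t}\Phi|^2=2+\delta^2 .
$$
Let $b\ge1$ and $1/b$ be the nonzero eigenvalues of the matrix $B$ in Lemma 4.1. Then $(b-1)^2/b+\operatorname{tr}G(1)\le\delta^2$. This yields $b-1\le\delta+\delta^2$ and, by Lemma 2.2(b), $|G(s)|\le C_s\delta^2$. ∎

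For example, take a sphere and $T=I$. Shrinking the sphere sends the misfit to zero. The penalized infimum is nevertheless positive by (a), since $\|\nabla q_n\|_{L^2}\to0$ forces $\liminf\int_{\hat U}J_{q_n}\ge|\hat U|$ by Fatou's lemma.

## 5. Conclusion and outlook

For the three-dimensional layered crystal, the volume penalties in (1.3) do not affect the optimal value and do not produce a minimizer. The smallest misfit is determined by passivity and one determinant inequality. For interior targets, a gradient bound $L$ leaves an optimal cost of exact order $1/\log L$.

*Outlook.* The mesh-dependent weight used in [1] acts formally as a surface penalty. Proposition 4.7(b) shows that such a term detects our deformations of the flat sheet. We have not determined whether it restores existence. The exact infimum for spheres and tubes at general targets also remains open, as does the two-dimensional problem, where curves have positive capacity.

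## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Fix $n$. By Lusin's theorem and the Vitali covering theorem, we can choose finitely many disjoint closed coordinate discs, each contained in some $U_j\cap Y$, together with the following data:

- nonconstant functions $f_i$, linear in the coordinates of the $i$th disc, with $|df_i|\le\|\vartheta\|_{L^\infty}+1$;
- smooth cutoffs $0\le\eta_i\le1$, supported in the interior of the $i$th disc.

We choose them so that, outside a set of area $1/n$, every point lies in a disc and satisfies $\eta_i=1$ and $|df_i-\vartheta|\le1/n$.

Let $\zeta_n$ be a smoothed sawtooth of period one, with $|\zeta_n|\le1$, $|\zeta_n'|\le1$, and $|\zeta_n'|=1$ outside a fraction $1/n$ of the period. Set
$$
\varphi_n=M^{-1}\sum_i\eta_i\,\zeta_n(Mf_i),\qquad\text{so that}\qquad d\varphi_n=\sum_i\eta_i\,\zeta_n'(Mf_i)\,df_i+O_n(M^{-1}).
$$
If $M=M_n$ is large enough, then $|d\varphi_n|\le\|\vartheta\|_{L^\infty}+2$, and $d\varphi_n\otimes d\varphi_n\to\vartheta\otimes\vartheta$ in measure.

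Let $\nu$ be a unit normal of $S$, and let $\eta\in C_c^\infty(-1,1)$ equal one near zero. Put $a(x)=a_j$ on $U_j$. The product $a\varphi_n$ is smooth. In a tubular neighborhood of $S$ define
$$
\Psi_{n,a}(x+z\nu(x))=x+\Big(z+a(x)\varphi_n(x)\,\eta(\sqrt M z)\Big)\nu(x),
$$
and extend by the identity.

For large $M$ this is a diffeomorphism supported in a compact subset of $Y$, within distance $M^{-1/2}$ of $S$. Its Jacobian is $1+O(M^{-1/2})$, and its gradient satisfies (b). The pullback to $S$ of the induced metric of the image is $g+a^2d\varphi_n\otimes d\varphi_n+O(M^{-1})$.

If $a_n\to a$, Lemma 2.3 shows that both $F_{\Psi_{n,a_n}(S)}$ and $F_{S,m_{a_n}}$ converge to $F_{S,m_a}$. Since $Q$ is compact, (c) holds uniformly. ∎

*Proof of Lemma 3.2.* Constants may depend on $c$, but not on $t$.

**Axial profile.** Choose a smooth $\varrho:[0,\infty)\to[0,1]$ that equals one near $0$ and on $[2,\infty)$, and vanishes on $[t,1]$. We require $|\varrho'|\le2/t$ on $[0,t]$ and $|\varrho'|\le2$ on $[1,2]$. Let $\psi$ be the smooth odd function with
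$$
\psi'=(1-t)(1-\varrho^2)\ \text{ on }[0,2],\qquad\psi=\psi(2)\,\eta\ \text{ on }[2,\infty).
$$
Here $\eta$ is a fixed smooth function with $-\frac12\le\eta'\le0$, equal to one near $2$ and to zero on $[5,\infty)$. Put $\gamma=1-\psi(1)$. Then $\gamma\in[t,2t]$ and $V_2\le Ct^{3/5}$.

**Radial profile.** Choose a smooth nondecreasing $\phi$ with
$$
\phi=0\text{ on }[0,V_0],\qquad\phi=1\text{ on }[V_1,\infty),\qquad V\phi'(V)\le2/\Lambda,\qquad\phi(V_0e^{1/\Lambda})\ge\Lambda^{-2}.
$$
Let $b\ge0$ be a smooth bump supported in $(V_2/2,V_2)$, with
$$
\int b=\int_0^\infty(1-\phi^2)\le V_1,\qquad b+V|b'|\le Ce^{-\Lambda}.
$$
Put $h=1-\phi^2-b$ and $H(V)=\int_0^Vh$. Then $0\le H\le V$, and $h=H=0$ for $V\ge V_2$. Also $V|h'|\le C/\Lambda$, and $h'$ is supported in $[V_0,V_2]$. Hence $\int Vh'^2\,dV\le C/\Lambda$.

**The map.** Let $\Phi_t$ preserve the polar angle and send $(v,z)$ to $(V,Z)$, where
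$$
v=V-\psi'(z)H(V),\qquad Z=z-\psi(z)h(V). \tag{A.1}
$$
Put $D=1-\psi'(z)h(V)$. We claim that
$$
t\le D\le2,\qquad tV\le v\le4VD,\qquad\psi''^2\le CD\big(1+t^{-2}\mathbf 1_{|z|<t}\big),\qquad\psi^2\psi''^2\le CD. \tag{A.2}
$$
Note that $v=\int_0^VD\,dV$ at fixed $z$. For $|z|\ge2$ we have $\frac12\le D\le2$, and all four claims follow.

For $|z|\le2$ we have $D\ge1-\psi'\ge\max\{t,\varrho^2\}$. This gives $\psi''^2\le4\varrho'^2D$. Moreover $|\psi|\le t$ on $[-t,t]$, which gives the last claim. Finally, $D$ is nondecreasing in $V$ on $[0,V_1]$ and lies in $[1,2]$ for $V\ge V_1$. Hence $v\le2VD$, and (A.2) is proved.

Since $D>0$, both $(V,z)\mapsto(v,z)$ and $(V,z)\mapsto(V,Z)$ are diffeomorphisms of $[0,\infty)\times\mathbb R$. Near the axis,
$$
\Phi_t(x',z)=\Big(\frac{x'}{\sqrt{1-\psi'(z)}},\ z-\psi(z)\Big).
$$
So $\Phi_t$ is a smooth diffeomorphism of $\mathbb R^3$, and it is the identity where (a) says. Differentiating (A.1) with respect to $(v,z)$ gives
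$$
V_v=\frac1D,\qquad V_z=\frac{\psi''H}D,\qquad Z_v=-\frac{\psi h'}D,\qquad Z_z=D-\frac{\psi\psi''h'H}D .
$$
Thus $V_vZ_z-V_zZ_v=1$, and $\Phi_t$ preserves volume.

**Energy.** In cylindrical coordinates,
$$
|\nabla\Phi_t|^2=\frac Vv+\frac vV\,V_v^2+\frac{V_z^2}{4\pi V}+4\pi v\,Z_v^2+Z_z^2 .
$$
By (A.2), $H\le V$ and $V|h'|\le C$,
$$
D\,|\nabla\Phi_t|^2\le\frac{VD}v+C\Big(1+Vt^{-2}\mathbf 1_{|z|<t}+Vh'^2\Big). \tag{A.3}
$$
Since $Vh'^2\le C/V_0$, it follows that $|\nabla\Phi_t|^2\le Ct^{-3}$.

After integration over the angle, the volume element is $dv\,dz=D\,dV\,dz$. The first term on the right of (A.3) equals $V\partial_V\log v$, and it equals one for $V\le V_0$. Its integral over $(0,V_2)$ is therefore at most $V_0+V_2\log(V_2/(tV_0))\le CV_2\Lambda$. Altogether,
$$
\int_{\mathcal O}|\nabla\Phi_t|^2\le C\Big(V_2\Lambda+\frac{V_2^2}t+\frac1\Lambda\Big)\le\frac C\Lambda .
$$
This proves (a).

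**The capacitor.** Setting $z=\pm1$ in (A.1) gives $f=\gamma+(1-\gamma)(\phi^2+b)$, and $v=tV$ for $V\le V_0$. This proves (b).

Let $f_*=\min\{f,1\}=\gamma+(1-\gamma)\phi^2$. Integration in the axial variable gives
$$
\int_{\mathcal O}|\nabla W|^2=\int_0^{V_2}\frac{1+\frac43\pi Vf_*'^2}{2f_*}\,dV .
$$
The interval $[0,V_0]$ corresponds to the gap and contributes $V_0/(2\gamma)=c$. For the rest, we split the first term at $V_0e^{1/\Lambda}$ and use $f_*'^2\le4f_*\phi'^2$ in the second. The rest is then at most
$$
c\,(e^{1/\Lambda}-1)+V_2\Lambda^4+C\int V\phi'^2\,dV,
$$
which tends to zero. This proves (c). ∎

## Appendix B. Proof of Proposition 3.3

We choose three parameters in order: a large integer $N$, a small length $d$, and a small $t$. We first construct a sheet $S$ with an artificial metric $m'$. In the last step we realize $m'$ by wrinkles.

**Step 1: Rings and junctions.** For each $k$ write $n_k=\tau_1+\dots+\tau_r$, with $r=r_k$ and $\tau_j\in\{\pm e_1,\pm e_2,\pm e_3\}$. We build $N$ *rings* of type $k$, each with the parameters
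$$
c'=\frac{rc_k}N,\qquad\ell'=\frac{N\ell_k}{2r},\qquad X_k=\frac r{c'}+\frac{2r\ell'}s=N\Big(\frac1{c_k}+\frac{\ell_k}s\Big).
$$
We take $N$ so large that $2\pi\ell'\ge1$ for all $k$ and all $\ell\in Q$. The index of the ring is suppressed below.

For each ring choose *junctions* $o_1,\dots,o_r\in\hat\Sigma\cap Y$, indexed modulo $r$. All junctions of all rings are distinct. Take an isothermal coordinate $x\in\mathbb C$ for the induced metric, centered at $o_j$. Let $\Delta_j=\{|x|<4d\}$, and let the *terminals* $p_j^\pm$ be the points $x=\pm2d$.

Let $m'=m$ outside the discs $\Delta_j$. In polar coordinates $(\rho,\theta)$ about each terminal, set
$$
m'=\kappa^2d\rho^2+\rho^2d\theta^2,\qquad
\kappa=\begin{cases}t,&\rho<d/e,\\ 2\pi\ell',&d/e<\rho<d.\end{cases}
$$
On the rest of $\Delta_j$ put $m'=|dx|^2$. The energy of a function $\varphi$ on a terminal disc $\{\rho<d\}$ is
$$
\iint\big(\kappa^{-1}\varphi_\rho^2+\kappa\rho^{-2}\varphi_\theta^2\big)\,\rho\,d\rho\,d\theta. \tag{B.1}
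$$

**Step 2: Links.** Join $p_j^+\in Y$ to $p_{j+1}^-+\tau_j\in Y+\tau_j$ by a smooth arc. The arc is to cross the common face of the two cells once, perpendicularly, and to meet no other face. It is to meet the periodic sheet only at its ends, transversally.

Such arcs exist. Indeed, the boundary in $Y$ of any component of $Y\setminus\hat\Sigma$ is a nonempty, open and closed subset of the connected set $\hat\Sigma\cap Y$. So every terminal can be reached from every component.

Prolong the arcs slightly beyond their ends. By general position, their projections to $\mathbb T$ can be taken embedded and disjoint. We call them *links*.

Choose disjoint tubular charts $\Theta:\{|x'|<r_0,\ |z|<6\}\to\mathbb T$ about the links, with $\Theta(0,-1)=p_j^+$ and $\Theta(0,1)=p_{j+1}^-$, such that:

1. $\Theta^{-1}(\hat\Sigma)=\{z=\pm1\}$ and $\Theta^{-1}(\mathbb T\setminus Y)=\{z=0\}$;
2. the maps $\Theta(\cdot,\pm1)$ are similarities in the isothermal coordinates, possibly reversing orientation;
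3. $\nabla\Theta(0,0)$ is orthogonal, and $|\det\nabla\Theta|=1$ on the axis.

To obtain $\Theta$, prescribe it near the three crossing points with consistent orientations, and as an isometry near the origin. Extend the transverse frame along the arc, and glue with a partition of unity in $z$. Finally, multiply $x'$ by $|\det\nabla\Theta(0,z)|^{-1/2}$ and shrink $r_0$.

Let $\Phi=\Theta\circ\Phi_t\circ\Theta^{-1}$ in each chart, where $\Phi_t$ is given by Lemma 3.2 with capacitance $c'$. Let $\Phi=\mathrm{id}$ elsewhere. For small $t$ this map is smooth and admissible, and it does not depend on $\ell$. With constants depending on $N$ and $d$,
$$
\|\nabla\Phi-I\|_{L^2}^2\le\frac C\Lambda,\qquad|\det\nabla\Phi-1|\le C\sqrt{V_2},\qquad|\nabla\Phi|\le Ct^{-2},\qquad|\nabla\Phi^{-1}|\le Ct^{-4}. \tag{B.2}
$$
On $\hat\Sigma$, it moves only points of the inner discs $\{\rho<d/e\}$. Put $S=\Phi(\hat\Sigma)$, and transport $m'$ to $S$ by $\Phi$.

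Fix $s>0$ and $\xi\in\mathbb R^3$. In Steps 3 and 4 we prove
$$
\lim_{N\to\infty}\ \limsup_{d\to0}\ \limsup_{t\to0}\ \sup_{\ell\in Q}\ \big|\xi\cdot\big(F_{S,m'}-F_{\hat\Sigma,m}-G_\ell\big)(s)\,\xi\big|=0. \tag{B.3}
$$

**Step 3: Upper bound.** For each ring put $\iota=\xi\cdot n_k/X_k$. Choose potentials $a_j$ and $a_j^\pm$ with $a_1=0$ and
$$
a_j-a_j^-=a_j^+-a_j=\frac{\iota\ell'}s,\qquad a_{j+1}^-+\xi\cdot\tau_j-a_j^+=\frac\iota{c'} .
$$
These equations are consistent by the definition of $X_k$. The potentials are bounded uniformly in $\ell\in Q$. All modifications below are repeated periodically.

Let $\epsilon'>0$. Smooth functions are dense in $\mathcal H_\xi(\hat\Sigma)$: approximate the trace first, and then the part with zero trace. So there is a smooth real $u_0$ whose energy for $(\hat\Sigma,m)$ is at most $\xi\cdot F_{\hat\Sigma,m}(s)\xi+\epsilon'$.

Logarithmic cutoffs about a point have arbitrarily small bulk and surface energy. We use them to change $u_0$ into a Lipschitz function $u_1$ that equals $a_j$ on a ball about each $o_j$, at an additional cost of at most $\epsilon'$. The balls do not depend on $d$, $t$ or $\ell$.

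For small $d$, add at each terminal the function
$$
(a_j^\pm-a_j)\,\min\{1,\log_+(d/\rho)\}.
$$
Extend it off the sheet by a cutoff at normal distance of order $d$, equal to one near the sheet. The result $u_2$ equals $a_j^\pm$ on a three-dimensional neighborhood of $p_j^\pm$. The bulk energy grows by $O(d)$. By (B.1), each terminal contributes $s(a_j^\pm-a_j)^2/\ell'=\iota^2\ell'/s$ to $s\mathcal D_{m'}$.

Now work in the chart of a link, lifted to $\mathbb R^3$. Near $(0,-1)$ the function $u_2$ equals $b_-=a_j^+$. Near $(0,1)$ it equals $b_+=a_{j+1}^-+\xi\cdot\tau_j$. Put
$$
\tilde u=\tfrac12(b_++b_-)+(b_+-b_-)W,\qquad\eta(v)=\min\{1,\Lambda^{-1}\log_+(V_2/v)\}.
$$
Define $u=u_2+\eta(\tilde u-u_2)$ for $|z|\le1$, and $u=u_2$ elsewhere. For small $t$ the two definitions agree at $z=\pm1$, so $u$ is Lipschitz and belongs to $\mathcal H_\xi(S)$.

On the graphs $z=\pm f(v)$ with $v<V_2$, we have $u=b_\pm$. For $v\le V_1$ this holds because $\eta=1$ and $W=\pm\frac12$ there. For $v\ge V_1$ it holds because $1\le f\le1+o(1)$. Hence $u\circ\Phi=u_2$ on $\hat\Sigma$, and the surface energy is unchanged.

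In the modified region,
$$
\nabla u=\eta\nabla\tilde u+(1-\eta)\nabla u_2+(\tilde u-u_2)\nabla\eta .
$$
The last two terms tend to zero in $L^2$, because the volume of the region tends to zero and $\int|\nabla\eta|^2\le C/\Lambda$. The gap shrinks to the origin, where $\nabla\Theta$ is orthogonal. By Lemma 3.2(c), the first term therefore has energy $c'(b_+-b_-)^2+o(1)=\iota^2/c'+o(1)$.

Each ring thus contributes $\iota^2X_k=(\xi\cdot n_k)^2/X_k$. Summing over all rings, we obtain, uniformly in $\ell$,
$$
\xi\cdot F_{S,m'}(s)\xi\le\xi\cdot(F_{\hat\Sigma,m}+G_\ell)(s)\xi+2\epsilon'+O(d)+o(1)\qquad\text{as }t\to0. \tag{B.4}
$$

**Step 4: Lower bound.** Let $u$ be a real minimizer for $(S,m')$. We estimate three disjoint parts of its energy: the gaps, the surface pieces $\Phi(\Delta_j)$, and the remainder.

In the isothermal coordinate, the plate at $p_j^\pm$ is a disc $\{\rho<\rho_0\}$ with $\rho_0\asymp t$. Let $a_j^\pm$ now denote the mean of $u\circ\Phi$ over this disc. By Lemma 3.2(b) and property 2 of the charts, the means of $u\circ\Theta$ over the two faces of the $j$th gap are $a_j^+$ and $a_{j+1}^-+\xi\cdot\tau_j$. The Cauchy–Schwarz inequality gives
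$$
\big(a_{j+1}^-+\xi\cdot\tau_j-a_j^+\big)^2\le\frac{1+o(1)}{c'}\int_{\Theta(\mathcal G)}|\nabla u|^2. \tag{B.5}
$$

Let $\bar u^\pm(\rho)$ be the mean of $u\circ\Phi$ over the circle of radius $\rho$ about $p_j^\pm$. Let $E_j^\pm$ be its energy (B.1) on the terminal disc. Integration by parts gives
$$
\bar u^\pm(d)-a_j^\pm=\int_0^d\min\{1,\rho/\rho_0\}^2\,(\bar u^\pm)'(\rho)\,d\rho .
$$
Consequently,
$$
\big(\bar u^\pm(d)-a_j^\pm\big)^2\le\frac{E_j^\pm}{2\pi}\int_0^d\min\{1,\rho/\rho_0\}^4\,\frac{\kappa\,d\rho}\rho\le\big(\ell'+Ct\log(1/t)\big)E_j^\pm. \tag{B.6}
$$

Let $E_j^0$ be the Dirichlet energy of $u\circ\Phi$ on $\Delta_j$ with the two terminal discs removed. This domain is a dilate of a fixed connected planar domain. The trace and Poincaré inequalities give an absolute constant $C_0$ with
$$
\big(\bar u^+(d)-\bar u^-(d)\big)^2\le C_0E_j^0. \tag{B.7}
$$

With the appropriate signs, the differences in (B.5)–(B.7) add up to $\xi\cdot n_k$ around a ring. By the Cauchy–Schwarz inequality, the gaps and the pieces $\Phi(\Delta_j)$ of that ring carry energy at least
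$$
\frac{(\xi\cdot n_k)^2}{X_k+r_kC_0/s+o(1)}.
$$
All rings together therefore carry at least
$$
\sum_k\frac{(\xi\cdot n_k)^2}{1/c_k+\ell_k/s+r_kC_0/(Ns)}-o(1), \tag{B.8}
$$
uniformly in $\ell$. As $N\to\infty$, the sum tends to $\xi\cdot G_\ell(s)\xi$ uniformly on $Q$.

It remains to treat the energy $E_{\rm rest}$ in the bulk outside the gaps and on $\hat\Sigma\setminus\bigcup\Delta_j$. We claim that, for fixed $N$,
$$
\liminf_{d\to0}\ \liminf_{t\to0}\ \inf_{\ell\in Q}E_{\rm rest}\ge\xi\cdot F_{\hat\Sigma,m}(s)\xi. \tag{B.9}
$$
Choose sequences $d_n\to0$, $t_n$ and $\ell^{(n)}$ that realize the left side. We may take $t_n$ so small that the volume of the gaps tends to zero and, by (B.4), the total energies stay bounded.

Normalize the correctors to have mean zero. Along a subsequence they converge weakly in $H^1(\mathbb T)$, and their traces converge in $L^2(\hat\Sigma)$. Let $u_\infty$ be the corresponding limit potential. The gradients, set to zero in the gaps, still converge weakly to $\nabla u_\infty$.

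On each compact subset of $\hat\Sigma$ that avoids the junctions, the traces are eventually bounded in $H^1$, with a bound independent of the subset. Points are removable for $H^1$ in two dimensions, so $u_\infty\in\mathcal H_\xi(\hat\Sigma)$. Weak lower semicontinuity and (2.1) now give (B.9).

Together, (B.4), (B.8) and (B.9) prove (B.3).

**Step 5: Realizing the metric.** Apply Lemma 2.2(c) with tolerance $\epsilon/2$ and $G_1=F_{\hat\Sigma,m}-I+G_\ell$. Use (B.3) for the finitely many $s\in\Omega_0$ and the vectors $\xi=e_i$ and $\xi=e_i+e_j$. We can then fix $N$ and $d$ so that, for all small $t$ and all $\ell\in Q$,
$$
|F_{S,m'}-F_{\hat\Sigma,m}-G_\ell|\le\epsilon/2\quad\text{on }\Omega_1 .
$$

Let $g$ be the induced metric of $S$. On the annuli $\{d/e<\rho<d\}$, the map $\Phi$ is the identity and the coordinates are isothermal. There $m'$ is conformal to $g+a^2\vartheta\otimes\vartheta$, where
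$$
\vartheta=\frac{d\rho}{|d\rho|_g},\qquad a=\sqrt{(2\pi\ell')^2-1}.
$$
Outside these annuli, $m'$ does not depend on $\ell$. There it is conformal to $g+\vartheta\otimes\vartheta$, where by (B.2)
$$
|\vartheta|\le Ct^{-1}\,\|\nabla\Phi\|_{L^\infty}\|\nabla\Phi^{-1}\|_{L^\infty}\le Ct^{-7}.
$$

Apply Lemma 3.1 with these amplitudes, and put $q_\ell=\Psi_{n,a(\ell)}\circ\Phi-\mathrm{id}$. These fields depend continuously on $\ell$ in $C^1$. For fixed $t$, we have $\Psi_{n,a}\circ\Phi\to\Phi$ in $H^1$ as $n\to\infty$, and the Jacobians converge uniformly. Both convergences are uniform in $a$.

For $n$ large, the response of $q_\ell$ is therefore within $\epsilon$ of $F_{\hat\Sigma,m}+G_\ell$ on $\Omega_1$, and
$$
\|\nabla q_\ell\|_{L^2}^2+\|J_{q_\ell}-1\|_{L^\infty}\le C/\Lambda,\qquad\|\nabla q_\ell\|_{L^\infty}\le Ct^{-9}.
$$
The choice $t=L^{-1/10}$ gives (3.2) for all large $L$. ∎
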